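# A rose diagram that selects its own bins: exact asymptotic error for convex roses

Claude

*Autonomous unpublished manuscript*

**Abstract**
The rose of a circular density $f$ is the plane region of area one with radius $\sqrt{2f}$. Existing rose diagrams estimate it after a bin width and a starting point have been selected. We ask whether the shape of the region can replace both choices. We assume that the rose is convex and has the origin in its interior. Maximum likelihood then yields a polygon whose triangular bins have areas equal to their relative frequencies, with observations on a bin boundary being shared. The construction extends to directions in $\mathbb R^d$. For $d=2,3,4$, without any smoothness assumption, we show that $n^{4/(d+3)}$ times the mean integrated square error converges. The limit is a constant depending only on $d$ times the $L_p$ affine surface area of the rose, where $p=2d/(d+1)$. On the circle, the number of bins divided by $n^{1/5}$ converges to $8/3$ times this limit, and the supremum of the limit over convex roses is about $1.268$ times its value for the uniform distribution.

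**Keywords** Rose diagram · Directional data · Shape-constrained density estimator · Affine surface area · Number of bins

## 1 Introduction

Let $\theta_1,\ldots,\theta_n$ be independent angles with density $f$. A rose diagram divides the circle into bins of width $h$ and draws on the $k$-th bin a sector whose area is the relative frequency of that bin (Nemec 1988). Tsuruta and Sagae (2023) regarded the radius $\hat r_k$ of this sector as an estimator of $r_f:=\sqrt{2f}$. They obtained its mean integrated square error (MISE) and selectors of $h$. They also introduced the polygon rose diagram, which interpolates the radii linearly and improves the MISE from order $n^{-2/3}$ to order $n^{-4/5}$ for positive densities with three continuous derivatives.

The polygon rose diagram still needs a bin width and a starting point. It also loses the equality between area and frequency: with equal bins, its total area is $1-(h/12)\sum_k(\hat r_k-\hat r_{k-1})^2$. However, its target is a plane region of area one, which we call the *rose* of $f$, and this region is often convex. The von Mises rose in Fig. 2 of Tsuruta and Sagae (2023) is an example. This suggests our question. Can convexity of the rose alone select the bins? If so, how many bins does it select, and which feature of the rose determines the error?

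We answer this question by maximizing the likelihood over convex roses. Several studies have fitted related objects. Tyler (1987) maximized the same likelihood over centered ellipsoids. Kamiya (2017) estimated a star-shaped contour from directions with a kernel. Leong et al. (2022) fitted star bodies and convex bodies with a criterion that also uses the lengths of the observed vectors.

In a projective chart, our densities are $(-1/d)$-concave, so the closest statistical theory is that of $s$-concave and log-concave densities (Seregin and Wellner 2010). Orders of the global error were obtained by Doss and Wellner (2016), Kim and Samworth (2016), and Kur et al. (2019). Pointwise limit laws are known on the line under local smoothness (Groeneboom et al. 2001; Balabdaoui et al. 2009; Deng et al. 2020), and an exact global limit is known for smooth monotone densities (Groeneboom et al. 1999). We know of no exact limit of the global risk of a convexity-constrained density estimator in more than one dimension, or for every density in its model.

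Our main result is such a limit for every convex rose on the circle, the sphere, and the three-dimensional sphere. Its geometric predecessor concerns uniform points in a convex body. Their convex hull has an error governed by the affine surface area, as Rényi and Sulanke (1963) found in the plane and Schütt (1994) proved for all convex bodies. Our data are distributed as the *directions* of uniform points in the rose. Discarding the lengths changes the rate and replaces the affine surface area with one of its $L_p$ versions.

Section 2 defines the estimator. Section 3 gives its error and its number of bins, Sect. 4 identifies the least favorable roses, and Sect. 5 concludes. The appendices contain the proofs.

## 2 Convex rose diagram estimator

We describe the model in Sect. 2.1 and the estimator in Sect. 2.2. The observations $u_1,\ldots,u_n$ are independent unit vectors in $\mathbb R^d$, $d\ge2$, with density $f$ relative to the surface measure $du$. Circular data correspond to $d=2$.

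### 2.1 Densities with a convex rose

Let $\mathcal K$ be the class of compact convex sets with the origin in their interior. For $K\in\mathcal K$, write $|K|$ for the volume, $g_K(x):=\min\{t\ge0:x\in tK\}$ for the gauge, and $r_K(u):=1/g_K(u)$ for the radius. Put $f_K:=r_K^d/d$, so that $\int f_K\,du=|K|$. We use two assumptions:

(A1) $f=f_{K_f}$ for some $K_f\in\mathcal K$, called the rose of $f$.

(A2) $d\in\{2,3,4\}$.

Assumption (A1) holds exactly when $f$ is the density of $X/|X|$ for a log-concave random vector $X$ whose support has the origin in its interior. One implication takes $X$ uniform on $K_f$. The other is Ball's theorem (Ball 1988; Gardner and Zhang 1998). In particular, the model contains every nondegenerate projected normal distribution.

For a smooth positive circular density, (A1) reads $4f^2+3f'^2-2ff''\ge0$. It holds for all wrapped Cauchy densities, for von Mises densities with concentration at most $2$, and for cardioid densities with mean resultant length at most $1/3$.

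### 2.2 Bins selected by the likelihood

**Definition 1** The convex rose diagram estimator $\hat K$ is any measurably chosen maximizer over $\mathcal K$ of
$$\ell_n(K):=\frac1n\sum_{i=1}^n\log f_K(u_i)-|K|.$$
If the data lie in a closed hemisphere, $\hat K$ is the centered ball of volume one. We write $\hat f:=f_{\hat K}$.

Optimizing over dilations shows that $|\hat K|=1$. For $t\in\mathbb R^n$, put $K(t):=\operatorname{conv}\{e^{t_i}u_i:i\le n\}$.

**Theorem 1** *Suppose that the data lie in no closed hemisphere and that every $d$ of them are linearly independent.*

*(a) The function $|K(t)|-(d/n)\sum_it_i$ is convex and attains its minimum. The maximizers of $\ell_n$ are the polytopes $K(t)$ given by its minimizers. The maximizer is unique unless some maximizer has $n$ vertices.*

*(b) Let $F_k$ be the facets of $\hat K$, with centroids $\bar x_k$, and let $A_k$ be the volume of the bin $\operatorname{conv}(\{0\}\cup F_k)$. Put $\hat x_i:=r_{\hat K}(u_i)u_i$. There are shares $w_{ik}\ge0$, vanishing unless $\hat x_i\in F_k$, such that*
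$$\sum_kw_{ik}=1,\qquad A_k=\frac1n\sum_iw_{ik},\qquad A_k\bar x_k=\frac1n\sum_iw_{ik}\hat x_i.\tag{1}$$

*(c) If $|\det A|=1$, then $A\hat K$ is a maximizer for the data $Au_i/|Au_i|$.*

Appendix A contains the proof. By (1), the estimator is a true equal-area rose diagram, with triangles in place of sectors. By (c), it commutes with rotations and with volume-preserving strains. Part (a) follows the parametrization of Cule et al. (2010) for log-concave densities, and (b) is analogous to a characterization of Dümbgen and Rufibach (2009).

## 3 Asymptotic properties of the convex rose diagram estimator

### 3.1 Mean integrated square error

Define
$$\mathrm{ISE}:=\int\Big(\sqrt{2\hat f}-\sqrt{2f}\Big)^2du,\qquad \mathrm{MISE}:=\mathrm E[\mathrm{ISE}].$$
For $d=2$, these are the criteria of Tsuruta and Sagae (2023).

At almost every boundary point $x$, a body $K\in\mathcal K$ has an outer unit normal $\mathbf n(x)$ and a Gauss curvature $\kappa(x)$ in the sense of Aleksandrov. Set
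$$\kappa_0(x):=\frac{\kappa(x)}{\langle x,\mathbf n(x)\rangle^{d+1}},\qquad 
\Omega(K):=\frac1d\int_{\partial K}\kappa_0^{2/(d+3)}\langle x,\mathbf n\rangle\,dS.\tag{2}$$
Then $d\,\Omega(K)$ is the $L_p$ affine surface area with $p=2d/(d+1)$ (Lutwak 1996; Werner and Ye 2008).

We also need one universal constant. Let $D:=d-1$, let $Q_L:=(0,L)^D$, and let $W$ be Gaussian white noise on $\mathbb R^D$. For a bounded open set $U$ and a positive definite matrix $H$, let $\mathcal D(U,H)$ consist of the continuous functions $\omega$ with compact support in $U$ such that $z^\top Hz/2-\omega(z)$ is convex on $\mathbb R^D$. For $\lambda>0$, put
$$\Lambda(U,H,\lambda):=\mathrm E\sup_{\omega\in\mathcal D(U,H)}\Big\{W(\omega)-\frac\lambda2\int\omega^2\Big\},\qquad 
\gamma_d:=\sup_{L>0}\frac{\Lambda(Q_L,I,1)}{L^D}.\tag{3}$$
The expected supremum is understood as the supremum of expected maxima over finite subsets.

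**Theorem 2** *Under (A1) and (A2), we have $0<\gamma_d<\infty$ and*
$$n^{4/(d+3)}\,\mathrm{ISE}\to c_d\,\Omega(K_f)\quad\text{in }L^1,\qquad c_d:=\frac{5-d}{d+3}\,d^{(2d+2)/(d+3)}\gamma_d.$$
*In particular, $n^{4/(d+3)}\mathrm{MISE}\to c_d\,\Omega(K_f)$.*

Appendices B and C contain the proof. On the circle, the estimator attains the rate $n^{-4/5}$ of the polygon rose diagram with no tuning. The rose may have corners, flat parts, or singular curvature, and these contribute nothing to the limit. For example, $\mathrm{MISE}=o(n^{-4/(d+3)})$ if $K_f$ is a polytope.

### 3.2 Number of bins on the circle

For $d=2$, let $N$ be the number of bins of $\hat K$, with $N:=0$ if the data lie in a closed semicircle.

**Theorem 3** *Let $d=2$ and assume (A1). The maximizer is unique with probability tending to one, and*
$$n^{-1/5}N\to\frac83\,c_2\,\Omega(K_f)\quad\text{in }L^1.$$
*If $\Omega(K_f)>0$, then $\mathrm{ISE}\big/\{3N/(8n)\}\to1$ in probability.*

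Appendix D contains the proof. Thus, when $\Omega(K_f)>0$, the error of the diagram can be estimated by counting its corners, without knowing $c_2$ or estimating a derivative. The proof shows that $N$ is close to $\sum_i\{\hat f(u_i)/f(u_i)-1\}$. This relation plays the role of the identity of Efron (1965) for convex hulls and of the degrees-of-freedom formula of Meyer and Woodroofe (2000) for Gaussian regression.

## 4 Least favorable roses

The roughness functionals of ordinary rose diagrams are smallest at the uniform density. The functional $\Omega$ behaves differently. The $L_p$ affine isoperimetric inequality (Lutwak 1996; Werner and Ye 2008) states that, for $p>0$, ellipsoids are the only maximizers of the $L_p$ affine surface area among convex bodies of a given volume with centroid at the origin. It gives the following corollary.

**Corollary 1** *Assume (A1) and (A2). Among densities whose rose has its centroid at the origin, which include the antipodally symmetric ones, the limit in Theorem 2 is largest exactly when the rose is an ellipsoid. These are the angular central Gaussian densities, including the uniform density.*

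On the circle, this largest value corresponds to $\Omega=\pi^{4/5}$. Off-center roses can exceed it, but only by a bounded factor. Let $\varpi:=2\int_0^1(1-s^4)^{-1/2}ds=2.622\ldots$ be the lemniscate constant.

**Theorem 4** *For $d=2$,*
$$\sup\{\Omega(K):K\in\mathcal K,\ |K|=1\}=\big(27\varpi^4/4\big)^{1/5}\approx1.268\,\pi^{4/5}.$$

Appendix E contains the proof. However concentrated a fixed circular density satisfying (A1) may be, its asymptotic error and number of bins exceed those of the uniform density by less than 27%.

Ellipses provide a comparison with the polygon rose diagram. Since $\int r_f''r_f'^2/r_f=\frac13\int r_f'^4/r_f^2$, the bias constant in Theorem 3 of Tsuruta and Sagae (2023) is at least $(49/2880)\int r_f''^2$. It diverges as a centered ellipse of area one is elongated, whereas our limit stays at $c_2\pi^{4/5}$. Conversely, their constant tends to zero as the ellipse approaches the disk. Hence neither estimator dominates the other.

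## 5 Conclusion

Convexity of the rose determines a rose diagram with no bin width and no starting point, while preserving the equality between area and frequency. For $d=2,3,4$, we found the limit of its rescaled error for every convex rose with the origin in its interior. On the circle, we also found the number of bins and the sharp upper bound on both limits.

The constant $\gamma_d$ is characterized by (3), but we have not evaluated it or studied finite samples numerically. Nonconvex roses, the error for $d\ge5$, and the number of bins for $d\ge3$ are not covered.

## Appendix A

**Proof of Theorem 1** (a) If $t_i=\log r_K(u_i)$, then $K(t)\subset K$ belongs to $\mathcal K$ and has the same radii at the data. For arbitrary $t$, we have $\log r_{K(t)}(u_i)\ge t_i$. The two optimization problems are therefore equivalent, and every minimizer satisfies $t_i=\log r_{K(t)}(u_i)$.

For existence, we may restrict attention to $|K(t)|=1$ and $\sum_it_i\ge-C$. Comparing $K(t)$ with the simplices it contains bounds the sum of any $d$ coordinates from above. If the largest coordinate tended to $\infty$, the $d$-th largest would tend to $-\infty$, and so would $\sum_it_i$, because $n>d$. Thus the restricted set is compact.

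Fix $t^\circ$ and triangulate the boundary of $K(t^\circ)$ using only its vertices. The cones over the simplices tile $\mathbb R^d$. Writing $S$ for their index sets, we obtain
$$|K(t)|\ge\frac1{d!}\sum_S|\det(u_i:i\in S)|\exp\Big(\sum_{i\in S}t_i\Big)\tag{4}$$
for all $t$, with equality at $t^\circ$. Hence $|K(t)|$ is a maximum of convex functions.

Now let $t^\circ$ be the midpoint of two minimizers $t,t'$, and put $e:=t-t'$. By convexity, equality holds in (4) along the segment, and its right-hand side is affine there. Thus $\sum_{i\in S}e_i=0$ for every $S$, and the simplices fill the polytope along the segment.

Suppose that some $u_j$ is not a vertex direction of $K(t^\circ)$. Then $u_j=\sum_{i\in S}a_iu_i$ for some $S$, with all $a_i>0$, and $-t_j=\log\sum_{i\in S}a_i\exp(-t_i)$ along the segment. The right-hand side is affine only if $e$ is constant on $S$. Hence $e=0$ on $S$. Adjacent simplices share $d-1$ vertices, so $e=0$ at every vertex, and $K(t)=K(t')$.

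(b) Write $g_{\hat K}=\max_kl_k$, where $l_k$ is linear and equals one on $F_k$. Replace $l_k$ with $l_k+\varepsilon\xi_k$ for arbitrary linear forms $\xi_k$. The right derivative of $\ell_n$ at $\varepsilon=0$ is nonpositive, which gives
$$\sum_kA_k\xi_k(\bar x_k)\le\frac1n\sum_i\max_{k:\hat x_i\in F_k}\xi_k(\hat x_i).$$
The right-hand side is the support function of the compact convex set of arrays $(n^{-1}\sum_iw_{ik}\hat x_i)_k$ generated by admissible shares. Therefore $(A_k\bar x_k)_k$ belongs to this set. Applying $l_k$ gives the middle identity in (1).

(c) This follows from $r_{AK}(Au/|Au|)=|Au|\,r_K(u)$ and $|AK|=|K|$. □

## Appendix B

We collect preliminary bounds under (A1) and (A2). Let $P$ and $P_n$ be the true and empirical distributions. Put
$$h:=n^{-1/(D+4)},\qquad a_n:=h^{-D}=nh^4,\qquad\beta:=\frac{4-D}{4+D},$$
$$\nu_n(\varphi):=n(P_n-P)\varphi,\qquad\Phi_\lambda(\varphi):=\nu_n(\varphi)-\frac\lambda2nP\varphi^2.$$
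Positive constants $c,C$ may depend on $f$, and $n$ is sufficiently large.

We use three standard results.

* The support functions of a bounded family of convex bodies in $\mathbb R^{D+1}$ have sup-norm entropy at most $Cs^{-D/2}$ at radius $s$. The same holds for uniformly bounded, uniformly Lipschitz convex functions on a cube in $\mathbb R^D$ (Bronshtein 1976).
* If a class satisfies $|\varphi|\le b$ and $nP\varphi^2\le t$, with $L^2(P)$ bracketing numbers $N_{[\,]}$, then (van der Vaart and Wellner 1996, Lemma 3.4.2)
$$\mathrm E\sup|\nu_n(\varphi)|\le CJ\Big(1+\frac{bJ}t\Big),\qquad J:=\sqrt n\int_0^{\sqrt{t/n}}\sqrt{1+\log N_{[\,]}(s)}\,ds.\tag{5}$$
* This supremum exceeds twice its mean by more than $x$ with probability at most $C\exp\{-c\min(x^2/t,x/b)\}$ (Talagrand 1996).

**Lemma 1** *Suppose that $|\varphi|\le b$ on a class with $\log N_{[\,]}(s)\le As^{-D/2}+B$, where $B\ge1$. For $\lambda>0$ and $q\ge1$, the variable $Z:=\sup_\varphi\{|\nu_n(\varphi)|-\lambda nP\varphi^2\}_+$ satisfies*
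$$\|Z\|_{L^q}\le C_{b,\lambda,q}\big(A^{4/(D+4)}a_n+B\big).$$

**Proof** Let $t_*:=A^{4/(D+4)}a_n+B$. For $t\ge t_*$, the subclass with $nP\varphi^2\le t$ has $J\le C\sqrt{t_*t}$, because $D<4$. If $t\ge C_1t_*$ with $C_1$ large, (5) bounds the expected supremum over this subclass by $\lambda t/8$. That supremum then exceeds $\lambda t/2$ with probability at most $Ce^{-ct}$. Applying this to $t,2t,4t,\ldots$ gives $\Pr(Z>\lambda t/2)\le Ce^{-ct}$ for $t\ge C_1t_*$. □

Define
$$v_K:=d\Big(1-\frac{g_K}{g_{K_f}}\Big),\qquad\psi_K:=\log\frac{f_K}f=-d\log\Big(1-\frac{v_K}d\Big),\qquad\delta_K:=\frac{f_K}f-1.$$
Then
$$n\{\ell_n(K)-\ell_n(K_f)\}=\nu_n(\psi_K)-nP(e^{\psi_K}-1-\psi_K).\tag{6}$$
Let $\eta$ be the supremum of $(P_n-P)\varphi$ over 1-Lipschitz functions, and put $\eta_n:=\mathrm E\eta+n^{-1/4}\to0$. The bounded differences inequality gives $\Pr(\eta>\eta_n)\le e^{-c\sqrt n}$.

**Lemma 2** *There is a sequence $\varepsilon_n\to0$, with $\varepsilon_n\ge h$, such that for any data with $\eta\le2\eta_n$, ties allowed, a maximizer exists and every maximizer satisfies $\sup|v_{\hat K}|\le\varepsilon_n$ and $\sup|\delta_{\hat K}|\le\varepsilon_n$.*

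**Proof** The density $f$ is bounded above and away from zero. Approximating indicators by Lipschitz functions therefore gives $s,c>0$ such that, for small $\eta$ and every unit vector $e$,
$$P_n^{\otimes D}\{|\det(e,y_1,\ldots,y_D)|<s\}\le\frac1{2d},\qquad P_n\{y:\langle y,e\rangle\ge\tfrac12\}\ge c.$$
Let $|K|=1$ and $\ell_n(K)\ge\ell_n(K_f)$, so that $P_n\log r_K\ge-C$. Suppose that the largest radius is $R=r_K(e)\ge1$. Comparison with a simplex gives $R\,|\det(e,y_1,\ldots,y_D)|\prod_jr_K(y_j)\le d!$. Use this bound when the determinant is at least $s$, and use $r_K\le R$ otherwise. We obtain
$$D\,P_n\log r_K\le\log(d!/s)-\tfrac12\log R,$$
so $R\le C$. If $K\subset\{x:\langle x,e\rangle\le\rho\}$, then $r_K\le2\rho$ on a cap of empirical mass at least $c$. Hence $\rho$ is bounded below.

All these bodies lie between two fixed centered balls. Compactness gives existence, and the functions $\psi_K$ are uniformly bounded and Lipschitz. By (6), $P\psi_K^2\le C\eta$. The Lipschitz bound then yields $\sup|\psi_K|\le C\eta^{1/(D+2)}$. □

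Write $v:=v_{\hat K}$ and $\delta:=\delta_{\hat K}$ when $\eta\le2\eta_n$, and set both to zero otherwise. Put $X:=\nu_n(v)/a_n$ and $Y:=nPv^2/a_n$.

**Lemma 3** *The variables $X$, $Y$, $\nu_n(\delta)/a_n$, and $nP_n\delta^2/a_n$ have bounded moments of every order. Moreover, there are $Z_n\ge0$ with $\mathrm EZ_n=o(a_n)$ such that, whenever $\sup|v_K|\le\varepsilon_n$,*
$$\big|n\{\ell_n(K)-\ell_n(K_f)\}-\Phi_1(v_K)\big|+|\nu_n(\delta_K-v_K)|\le Z_n+C\varepsilon_n\,nPv_K^2.\tag{7}$$

**Proof** A gauge is the support function of the polar body. Hence, over the bodies with $\sup|v_K|\le\varepsilon_n$, Lemma 1 applies with $A=C$ to each of $v_K$, $\psi_K$, $\delta_K$, and $\delta_K^2$. Since (6) is nonnegative at $\hat K$, we have $\frac14nP\psi_{\hat K}^2\le\nu_n(\psi_{\hat K})\le Z+\frac18nP\psi_{\hat K}^2$. This bounds the moments of $Y$, and the other moment bounds follow from Lemma 1.

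The differences $\psi_K-v_K$ and $\delta_K-v_K$ are $C\varepsilon_n$-Lipschitz functions of $v_K$ that vanish at zero. Lemma 1 applies to them with $A=C\varepsilon_n^{D/2}$. A Taylor expansion of the last term of (6) gives (7). □

## Appendix C

We prove Theorem 2 by cutting the likelihood into small blocks. This use of superadditivity is familiar from stochastic homogenization (Dal Maso and Modica 1986).

**Lemma 4** *We have $\gamma_d\in(0,\infty]$. The ratio $\Lambda(Q_L,H,\lambda)/L^D$ is at most $\gamma_d\lambda^{-\beta}(\det H)^{2/(D+4)}$ and converges to this value as $L\to\infty$.*

**Proof** The class $\mathcal D(Q_1,I)$ contains zero and a nonzero function, so $\gamma_d>0$. Convexity is a local property, so $\Lambda(\cdot,I,1)$ is superadditive over disjoint open sets. It is also monotone and translation invariant. Let $U$ be a parallelepiped. Packing large cubes with translates of $U$ gives $\Lambda(U,I,1)\le\gamma_d|U|$. Packing $LU$ with cubes of a fixed size then gives $\Lambda(LU,I,1)/|LU|\to\gamma_d$.

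The map $\omega\mapsto|\det A|^{1/2}\omega(A\,\cdot)$ is an $L^2$ isometry. Choose $A$ with $|\det A|^{1/2}A^\top A=H$. Then $\Lambda(U,H,1)=\Lambda(AU,I,1)$ and $|\det A|=(\det H)^{2/(D+4)}$. Finally, $\Lambda(U,H,\lambda)=\lambda^{-1}\Lambda(U,\lambda H,1)$. □

Project the sphere radially onto the $2d$ faces of $[-1,1]^d$. On the face $\{(y,1):y\in[-1,1]^D\}$, put $G(y):=g_{K_f}(y,1)$ and $\hat G(y):=g_{\hat K}(y,1)$, and treat the other faces likewise. Integrals over $x$ and sums over grid points below run over all faces. In these coordinates, $P$ has density $G^{-d}/d$, and $v_{\hat K}=d(G-\hat G)/G$.

By Aleksandrov's theorem, at almost every $x$ the convex function $G$ has a quadratic Taylor polynomial $q_x$. Its Hessian $H_x\ge0$ is integrable in $x$. At such points,
$$e_{x,n}(z):=h^{-2}(G-q_x)(x+hz)\to0$$
uniformly on bounded sets. The formula for the curvature of a level set gives $\kappa_0=G^{d+1}\det H_x$. With $\tau:=dG^{-d-2}$, comparing powers of $G$ yields
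$$\Gamma:=\gamma_d\int\det(\tau^{1/2}H_x)^{2/(D+4)}dx=\gamma_d\,d^{(2d+2)/(d+3)}\,\Omega(K_f).\tag{8}$$
Define $T_x\omega(y):=dh^2\omega((y-x)/h)/G(y)$ whenever its support lies inside the face.

**Lemma 5** *Fix $L,R,\lambda>0$. Let $x$ be interior to a face and $0<H\le RI$. Let $e_n$ be deterministic functions with $|e_n|\le2$, supported in a fixed bounded set. Put*
$$M_n:=\sup_{\omega\in\mathcal D(Q_L,H)}\{\Phi_\lambda(T_x(\omega+e_n))\}_+.$$
*Then $\mathrm EM_n$ is bounded uniformly in $n,x,H,e_n$. For fixed $x$ and $H$, if $\sup|e_n|\to0$, then $\mathrm EM_n\to\Lambda(Q_L,\tau(x)^{1/2}H,\lambda)$.*

**Proof** The convex functions $z^\top Hz/2-\omega$ agree with the quadratic outside $Q_L$, so they are uniformly bounded and Lipschitz on $Q_L$. Thus Bronshtein's bound applies. Let $\pi\omega$ be a nearest point to $\omega$ in a finite sup-norm $s$-net of the class. The functions $T_x(\omega-\pi\omega)$ satisfy (5) with $t=Cs^2$, $b=Csh^2$, and $J\le Cs^{1-D/4}$. Therefore
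$$\mathrm E\sup_\omega|\nu_n(T_x(\omega-\pi\omega))|\le Cs^{1-D/4}(1+h^2s^{-D/4}).$$
Replacing $\omega$ with $\pi\omega$ changes the quadratic term by $O(s)$. Removing $e_n$ changes $\mathrm EM_n$ by $O(\sup|e_n|)$. On the net, the variables $\nu_n(T_x\omega)$ have bounded variances. Taking $s=1$ proves the uniform bound.

For fixed $x$, these variables converge jointly to $\tau(x)^{1/2}W(\omega)$ by Lindeberg's theorem, and $nP(T_x\omega)^2\to\tau(x)\int\omega^2$. Let $n\to\infty$ and then $s\to0$. □

We also use the following fact. If $\varphi_n\to\varphi$ in $L^1(\mathbb R^D)$, then the Riemann sums of $\varphi_n$ over a uniformly shifted grid of vanishing mesh converge in mean to $\int\varphi$. This is clear for a fixed continuous function with compact support. It extends because the mean absolute Riemann sum is at most the $L^1$ norm. We can therefore choose deterministic shifts along which finitely many such sums converge. The grids below are chosen in this way.

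**Proof of Theorem 2**

*Step 1: lower bound.* Fix $L$ and $R$, and put $B:=(-1,L+1)^D$. Take a smooth function $b$ with values in $[-1,1]$, equal to $1$ on $Q_L$ and to $-1$ near $\partial B$. Put $s_n(x):=2\sup_B|e_{x,n}|+1/n$. Call $x$ *regular* if $x+hB$ lies inside the face, $0<H_x\le RI$, $s_n(x)\le1$, and $z^\top H_xz/2+s_n(x)b(z)$ is convex on $B$. Almost every $x$ with $0<H_x\le RI$ is eventually regular.

For regular $x$ and $\omega\in\mathcal D(Q_L,H_x)$, replace $G(x+hz)$, $z\in B$, with
$$q_x(x+hz)+h^2\big[\max\{s_n(x)b(z),e_{x,n}(z)\}-\omega(z)\big].$$
On $Q_L$, the maximum is constant, so this function is convex. Off the support of $\omega$, it is locally a maximum of two convex functions. Near $\partial B$, it agrees with $G$.

Make such a replacement, or none, at each regular point $x_j$ of a grid of mesh $(L+2)h$. The resulting homogeneous function is positive and locally convex away from the origin. It is therefore the gauge of some $K\in\mathcal K$, and $\sup|v_K|\le Ch^2$. On a modified block, $v_K=T_{x_j}(\omega+e_n)$ with $e_n=-(s_n(x_j)b-e_{x_j,n})_+$.

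The blocks are disjoint, so the supremum of $\Phi_1(v_K)$ over these bodies is the sum of the corresponding variables $M_n$. Since $\ell_n(\hat K)\ge\ell_n(K)$, Lemmas 3 and 5 give
$$\liminf_n\frac{\mathrm E\Phi_1(v)}{a_n}\ge\int_{\{0<H_x\le RI\}}\frac{\Lambda(Q_L,\tau^{1/2}H_x,1)}{(L+2)^D}\,dx.$$
The event $\eta>2\eta_n$ is negligible here, because the sum of the $M_n$ is $O(n)$. Let $L\to\infty$ and then $R\to\infty$. Lemma 4 and Fatou's lemma yield
$$\liminf_n\mathrm E[X-Y/2]\ge\Gamma.\tag{9}$$
When $K_f$ is a ball, (9) and Lemma 3 show that $\gamma_d<\infty$.

*Step 2: upper bound.* We show that, for every $\lambda>0$,
$$\mathrm E\big(X-\lambda Y/2-\lambda^{-\beta}\Gamma\big)_+\to0.\tag{10}$$
We may work on $\eta\le2\eta_n$. Fix $\varepsilon\in(0,1)$, and choose $R$ so that $\{x:\|H_x\|>R\}$ has measure at most $\varepsilon$. Take a smooth $\chi\ge0$ with compact support in $Q_{1+\varepsilon}$ whose integer translates sum to one. For large $L$, use a grid $\{x_j\}$ of mesh $Lh$, and put
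$$\chi_j(y):=\chi\Big(\frac{y-x_j}{Lh}\Big),\qquad B:=(-L,3L)^D.$$

In this step, call $x$ *regular* if $x+hB$ lies inside the face, $\|H_x\|\le R$, and $\sup_B|e_{x,n}|\le1$. For regular $x_j$, put
$$\omega_j(z):=h^{-2}(q_{x_j}-\hat G)(x_j+hz).$$
Call a regular $x_j$ *tame* if $\int_B\omega_j^2\le L^{D+1}$. The blocks overlap a bounded number of times, so $\sum_j\int_B\omega_j^2\le Ca_n(1+Y)$. Hence at most $Ca_n(1+Y)L^{-D-1}$ regular points are not tame. It follows that $\zeta:=1-\sum_{\text{tame}}\chi_j$ satisfies
$$P\{\zeta\ne0\}\le C\varepsilon+C(1+Y)/L\tag{11}$$
for large $n$, with $C$ independent of $\varepsilon$ and $L$.

For a tame point, the function $\omega^*(z):=L^{-2}\omega_j(Lz)$ has squared $L^2$ norm at most $L^{-3}$ on $(-1,3)^D$, and $z^\top H_{x_j}z/2-\omega^*$ is convex. Convex functions that converge in $L^2$ to a quadratic converge locally uniformly, together with their subgradients (Rockafellar 1970, Theorems 10.8 and 24.5). The matrices $H_{x_j}$ range over a compact set. Consequently, $\omega^*$ and $\nabla\omega^*$ are uniformly small on the support of $\chi$ when $L$ is large. For $L\ge L_0(\varepsilon,R)$, we obtain, in the sense of distributions,
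$$\nabla^2(\chi\omega^*)=\chi\nabla^2\omega^*+\nabla\chi\otimes\nabla\omega^*+\nabla\omega^*\otimes\nabla\chi+\omega^*\nabla^2\chi\le H_{x_j}+\varepsilon I.$$
Thus $\chi(\cdot/L)\omega_j\in\mathcal D(Q_{(1+\varepsilon)L},H_{x_j}+\varepsilon I)$.

Let $M_{n,j}$ be the variable of Lemma 5 for this class, with $e_n=\chi(\cdot/L)e_{x_j,n}$. The functions $\zeta$ and the tame $\chi_j$ sum to one, and their squares sum to at most one. Therefore
$$\Phi_\lambda(v)\le\sum_{\text{tame}}\Phi_\lambda(\chi_jv)+\Phi_\lambda(\zeta v)\le\sum_{\text{regular}}M_{n,j}+\Phi_\lambda(\zeta v).\tag{12}$$

By Lemmas 4 and 5, the last sum has mean at most $a_n\{\lambda^{-\beta}\Gamma_\varepsilon+o(1)\}$, where
$$\Gamma_\varepsilon:=(1+\varepsilon)^D\gamma_d\int\det\{\tau^{1/2}(H_x+\varepsilon I)\}^{2/(D+4)}dx.$$
Replacing one observation changes this sum by $O(h^2)$. By the Efron–Stein inequality, its variance is $O(nh^4)=o(a_n^2)$. Moreover, $2D/(D+4)<1$, so the integrand is bounded by $C(1+\operatorname{tr}H_x)$. Hence $\Gamma_\varepsilon\to\Gamma<\infty$ as $\varepsilon\to0$.

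It remains to bound $\Phi_\lambda(\zeta v)$. There are at most $\exp(Ca_nL^{-D})$ possible functions $\zeta$. On the event $1+Y\le\varepsilon L$, (11) gives $P\{\zeta\ne0\}\le C\varepsilon$. Multiplication by such a $\zeta$ turns a sup-norm bracket of width $s$ into an $L^2(P)$ bracket of width at most $C\varepsilon^{1/2}s$. Lemma 1 therefore applies with $A=C\varepsilon^{D/4}$ and additive entropy $1+Ca_nL^{-D}$. On this event, the contribution to $\mathrm E\{\Phi_\lambda(\zeta v)\}_+/a_n$ is at most
$$C_\lambda\big(\varepsilon^{D/(D+4)}+L^{-D}\big)+o(1).$$
By Lemma 3, the complementary event contributes $O((\varepsilon L)^{-1/2})$ to the left-hand side of (10). Letting $n\to\infty$, $L\to\infty$, and $\varepsilon\to0$ in this order proves (10).

*Step 3: differentiation in $\lambda$.* By (9) and (10), $X-Y/2\to\Gamma$ in $L^1$. Subtracting this from (10) gives
$$(1-\lambda)Y/2\le(\lambda^{-\beta}-1)\Gamma+o_p(1).$$
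Let $\lambda$ tend to one from each side. With the moment bounds of Lemma 3, we obtain
$$Y/2\to\beta\Gamma,\qquad X\to(1+\beta)\Gamma\qquad\text{in }L^1.\tag{13}$$
On $\eta\le2\eta_n$, we have $\mathrm{ISE}=2P(e^{\psi_{\hat K}/2}-1)^2=\{1+O(\varepsilon_n)\}Pv^2/2$, and $\mathrm{ISE}\le4$ always. Since $n/a_n=n^{4/(d+3)}$ and $\beta=(5-d)/(d+3)$, the theorem follows from (8) and (13). □

## Appendix D

Throughout this appendix, $d=2$. We first prove an interpolation bound that is uniform over all meshes, since some bins may be very short.

**Lemma 6** *Divide $\mathbb R/\mathbb Z$ into $N\ge3$ consecutive closed arcs of lengths $A_k$. Let $m_k$ be a probability measure on the $k$-th arc with mean at its midpoint, and suppose that some $m_k$ charges the interior of its arc. For $y,e\in\mathbb R^N$, there is a unique continuous $\Psi$, quadratic on each arc, such that $m_k(\Psi)=y_k$ and $\Psi'$ jumps by $e_k$ at the left endpoint of the $k$-th arc. The integrals $m_k(|\Psi|)$ and the values of $|\Psi|$ at the endpoints are at most $C(\|y\|_1+\|e\|_1)$, with $C$ absolute.*

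**Proof** On the $k$-th arc, write $\Psi=(1-s)b_k+sb_{k+1}+c_ks(1-s)$ for $0\le s\le1$. Put $q_k:=m_k(s(1-s))\le1/4$, and let $\sigma_k$ be the slope at the left endpoint. Then
$$b_{k+1}-b_k=\frac{A_k}2(\sigma_k+\sigma_{k+1}-e_{k+1}),\qquad c_k=\frac{A_k}2(\sigma_k-\sigma_{k+1}+e_{k+1}),$$
and $y_k=(b_k+b_{k+1})/2+c_kq_k$.

Put $w_k:=A_k(1/4-q_k/2)\ge A_k/8$ and $p_k:=A_kq_k$. Expanding $y_k-y_{k-1}$ shows that
$$\rho_k:=w_k(\sigma_k+\sigma_{k+1})+w_{k-1}(\sigma_{k-1}+\sigma_k)+(p_k+p_{k-1})\sigma_k$$
satisfies $\|\rho\|_1\le2\|y\|_1+\|e\|_1$. For any odd nondecreasing $T$ with $|T|\le1$,
$$\sum_kw_k(\sigma_k+\sigma_{k+1})\{T(\sigma_k)+T(\sigma_{k+1})\}+\sum_k(p_k+p_{k-1})\sigma_kT(\sigma_k)=\sum_k\rho_kT(\sigma_k)\le\|\rho\|_1.$$
Every summand on the left is nonnegative. Taking $T=\operatorname{sign}$ gives $p_k(|\sigma_k|+|\sigma_{k+1}|)\le\|\rho\|_1$. Taking $T(x)=\operatorname{sign}(x)\mathbf 1\{|x|\ge\max(|\sigma_k|,|\sigma_{k+1}|)\}$ gives $w_k|\sigma_k+\sigma_{k+1}|\le\|\rho\|_1$. These inequalities bound $|c_k|q_k$ and $|b_{k+1}-b_k|$, and hence $|b_k|$ and $m_k(|\Psi|)$.

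If $y=e=0$, they also give $\sigma_{k+1}=-\sigma_k$ for all $k$, and $\sigma_k=0$ wherever $q_k>0$. Thus $\Psi=0$. The system has $2N$ equations and $2N$ unknowns, so existence follows. □

**Proof of Theorem 3** We integrate by parts with respect to the positions of the observations. Let $F$ be the true distribution function, so that the $x_i:=F(\theta_i)$ are independent and uniform on $\mathbb R/\mathbb Z$. Let $\mathcal G$ be the open set of configurations with $\eta<2\eta_n$ whose largest gap in the coordinate $x$ exceeds $4/n$.

*Step 1: a vector field.* On the circle, the proofs of uniqueness and of (1) apply to the distinct directions, counted with their multiplicities, and allow antipodal pairs. Consider a configuration in $\mathcal G$ with at most one tied pair. If every observation were a vertex direction of a maximizer, (1) would give $A_k\le3/n$ for all $k$. This contradicts the gap condition and Lemma 2. Hence some bin has an observation in its interior, and the maximizer is unique. By compactness, it is continuous at such configurations.

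Regard $\delta$ as a function of $x$. It has integral zero, so there is a unique periodic $U$ with $U'=\delta$ and $\sum_iU(x_i)=0$. Define
$$V_i:=U(x_i),\qquad z_i:=x_i+V_i,\qquad\Delta:=\operatorname{diag}(\delta(x_i)),\qquad S_n:=\operatorname{tr}\Delta=\nu_n(\delta).$$
The coordinate $z=x+U(x)$ measures the area swept out in $\hat K$. It is affine along each edge.

Maximizing $\prod_ir_i$ subject to $|\operatorname{conv}\{r_iu_i\}|\le1$ is a semialgebraic problem in $(u_1,\ldots,u_n)$. Thus, off a closed semialgebraic set of lower dimension, the observations are distinct, the vertex indices $i_1,\ldots,i_N$ are locally constant, and $V$ is continuously differentiable on $\mathcal G$.

*Step 2: its derivative.* Work off that exceptional set. Move the $x_i$ with velocities $\xi_i$, and denote derivatives by dots. For $\xi\in\mathbb R^n$, put $m_k(\xi):=\sum_iw_{ik}\xi_i/(nA_k)$. Then $\sum_kA_km_k(\xi)=\bar\xi$, the average of the coordinates.

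Let $s_i:=(z_i-z_{i_k})/A_k$ for the observations interior to the $k$-th bin. By (1), the shares of its left and right vertices are
$$\alpha_k^-=\frac{nA_k}2-\sum(1-s_i),\qquad\alpha_k^+=\frac{nA_k}2-\sum s_i.$$
Differentiating $s_i$ and using these formulas gives $\sum\dot s_i=n\{m_k(\dot z)-(\dot z_{i_k}+\dot z_{i_{k+1}})/2\}$. Consequently,
$$\dot\alpha_k^-=n\{m_k(\dot z)-\dot z_{i_k}\},\qquad\dot\alpha_{k-1}^+=n\{\dot z_{i_k}-m_{k-1}(\dot z)\}.$$
Since $\alpha_k^-+\alpha_{k-1}^+=1$, all the $m_k(\dot z)$ are equal. Since $\sum_iV_i=0$, their common value is $\bar\xi$.

Let $\Psi$ be $\dot U$ at fixed $x$, expressed as a function of $z$. Then $\dot V_i=(\Delta\xi)_i+\Psi(z_i)$. Viewing $m_k$ as a measure on the points $z_i$, we obtain
$$m_k(\Psi)=\bar\xi-m_k(\xi)-m_k(\Delta\xi).\tag{14}$$
The function $\Psi$ is continuous, and $d\Psi/dz$ is the derivative of $\log\hat f$ at a fixed angle. On the edge $\{l_k=1\}$, it equals $-2\dot l_k$ evaluated at the boundary point, which is affine in $z$. Hence $\Psi$ is piecewise quadratic.

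Differentiating the continuity of $\log\hat f$ at the moving vertex shows that $d\Psi/dz$ jumps there by $J_k\xi_{i_k}$. Here $-f(\theta_{i_k})J_k$ is the jump of $\partial_\theta\log\hat f$. The function $g(\theta):=g_{\hat K}(\cos\theta,\sin\theta)$ satisfies $g''=-g$ between vertices. The jumps of $g'$ are positive and therefore sum to $\int g\,d\theta\le C$. Thus $\sum_k|J_k|\le C$.

Give $\mathbb R^n$ the norm $\|\xi\|_*:=\max_k\max\{|\xi_{i_k}|,m_k(|\xi|)\}$, which lies between $\|\xi\|_\infty/n$ and $\|\xi\|_\infty$. Let $\mathbf a_k$ be the vector of values at the $z_i$ of the solution in Lemma 6 when $y$ is the $k$-th unit vector and $e=0$. Define $\mathbf b_k$ by exchanging the roles of $y$ and $e$. Both have norm at most $C$. By (14), the Jacobian of $V$ is $V'=\Delta-\Pi-B$, where
$$\Pi\xi:=\sum_k\{m_k(\xi)-\bar\xi\}\mathbf a_k,\qquad B\xi:=\sum_km_k(\Delta\xi)\mathbf a_k-\sum_kJ_k\xi_{i_k}\mathbf b_k.$$

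Because $m_l(\mathbf a_k)=\mathbf 1\{l=k\}$, we have $\Pi^2=\Pi$ and $\operatorname{tr}\Pi=N-1$. Relative to $\|\cdot\|_*$, the operator norm of $\Delta$ is at most $\varepsilon_n$. The displayed rank-one expansions bound the nuclear norms of $\Pi$ and $B$ by $CN$ and $C(\varepsilon_nN+1)$. The nuclear norm dominates both the trace and the operator norm, so
$$\operatorname{tr}V'=S_n-N+O(\varepsilon_nN+1),\qquad\operatorname{tr}(V'^2)=nP_n\delta^2+O(N+\varepsilon_nN^2).\tag{15}$$
Also, every entry of $V'$ is $O(n^2)$.

*Step 3: integration by parts.* Let $\mathcal E$ be the event that $\eta\le\eta_n$ and the largest gap is at least $6/n$. Among $\lfloor n/6\rfloor$ fixed disjoint arcs of length $6/n$, the expected number of empty arcs is at least $cn$. The bounded differences inequality therefore gives $\Pr(\mathcal E^c)\le Ce^{-c\sqrt n}$. This proves the assertion on uniqueness.

Both $\eta$ and the largest gap are Lipschitz in the data. Hence there is a cutoff $\phi$ with values in $[0,1]$ and Lipschitz constant $O(n)$ that equals one on $\mathcal E$ and has compact support in $\mathcal G$. Almost every coordinate circle meets the exceptional set in finitely many points and contains only configurations with at most one tied pair. Along such a circle, $\tilde V:=\phi V$ is continuous and has a polynomially bounded derivative off those points. Thus $\tilde V$ belongs to the Sobolev space $W^{1,\infty}$ of the torus. Parseval's identity gives
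$$\mathrm E(\operatorname{tr}\tilde V')^2=\mathrm E\operatorname{tr}(\tilde V'^2),$$
which is a torus version of the second-order Stein formula of Bellec and Zhang (2021).

We have $\tilde V'=V'$ almost everywhere on $\mathcal E$, and $\mathcal E^c$ contributes $o(1)$ to both sides. By (15) and Lemma 3,
$$\mathrm E(N-S_n)^2\le Ca_n+C\,\mathrm E(N+\varepsilon_nN^2).$$
Now use $N\le a_n+N^2/a_n$, $N^2\le2(N-S_n)^2+2S_n^2$, and $\mathrm ES_n^2=O(a_n^2)$. We obtain $\mathrm E(N-S_n)^2=o(a_n^2)$.

By (7) and (13), with $\beta=3/5$, the ratio $S_n/a_n$ converges in $L^1$ to $8\Gamma/5=(8/3)c_2\Omega(K_f)$. This proves the limit of $N$. The last assertion follows from Theorem 2. □

## Appendix E

**Proof of Theorem 4** If the origin is moved to $o\in K$, (2) becomes
$$\Omega_o=\frac12\int_{\{\kappa>0\}}\kappa^{2/5}\langle x-o,\mathbf n\rangle^{-1/5}dS.$$
This is a convex function of $o$. It therefore suffices to bound it for $o\in\partial K$.

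Take such an $o$ as the origin, with $K$ in the upper half-plane. Apart from segments through the origin, which do not contribute, the boundary is $(y,1)/G(y)$ for a positive convex function $G$ on an open interval. Parametrize it by the swept area $t\in(0,1)$, so that $dt=dy/(2G^2)$. The function $\varphi_0(t):=1/G(y)$ has derivative $-2G'(y)$. It is therefore concave, and
$$-\varphi_0''/\varphi_0=4G^3G''=4\kappa_0\quad\text{a.e.},\qquad\Omega_o=\int_0^1\kappa_0^{2/5}dt.$$

We have reached a Sturm–Liouville extremal problem of the type treated by Egorov and Kondratiev (1996), and we follow their use of Hölder's inequality. The singular part of $-\varphi_0''$ is nonnegative. Hence, for smooth $\varphi$ with compact support in $(0,1)$,
$$4\int\kappa_0\varphi^2\le\int\varphi_0'\Big(\frac{\varphi^2}{\varphi_0}\Big)'=\int\varphi'^2-\int\Big(\varphi'-\frac{\varphi\varphi_0'}{\varphi_0}\Big)^2\le\int\varphi'^2.$$
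By Fatou's lemma, the resulting inequality extends to $\varphi\in H_0^1(0,1)$. For positive $\varphi$, Hölder's inequality gives
$$\Omega_o\le\Big(\frac14\int\varphi'^2\Big)^{2/5}\Big(\int\varphi^{-4/3}\Big)^{3/5}.\tag{16}$$

Choose $\varphi$ symmetric about $1/2$, with
$$\varphi(t)=s^3,\qquad t=\frac3\varpi\int_0^s\frac{w^4\,dw}{\sqrt{1-w^4}},\qquad0\le s\le1.$$
The value $s=1$ corresponds to $t=1/2$, because $\int_0^1w^4(1-w^4)^{-1/2}dw=\varpi/6$. Direct calculation gives
$$\varphi'^2=\varpi^2(\varphi^{-4/3}-1),\qquad\int\varphi^{-4/3}=3,\qquad\int\varphi'^2=2\varpi^2.$$
The right-hand side of (16) is thus $(27\varpi^4/4)^{1/5}$.

For sharpness, note that $\varphi''=-\frac23\varpi^2\varphi^{-7/3}$. Define $G:=1/\varphi$ and $dy:=2\varphi^{-2}dt$. Then $G'=-\varphi'/2$ is increasing. The closure of $\{a(y,1):0\le a\le1/G(y)\}$ is therefore a convex body of area one with the origin on its boundary. It has $\kappa_0=\varpi^2\varphi^{-10/3}/6$, so
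$$\Omega_o=3(\varpi^2/6)^{2/5}=(27\varpi^4/4)^{1/5}.$$
Let interior origins approach this boundary point. Fatou's lemma and the upper bound show that their values of $\Omega$ converge to this number. □
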